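# Debiasing on a Budget of Subsets: On the Optimal Bias of Jackknife Evidence Estimators for Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (JVI), due to Nowozin (2018), estimates a log marginal likelihood by combining importance-weighted estimates computed on subsets of $K$ weights. Using all subsets is expensive, and using one subset of each size gives a large variance. We determine what is achievable in between. Let the weights be i.i.d. in a fixed interval $[1,R]$. Consider all linear combinations of at most $N$ subset estimates that have worst-case variance at most $V$, with subsets and coefficients chosen independently of the weights. For large $K$, $K\le N\le2^K$ and $V\ge R/K$, we find the logarithm of the smallest worst-case bias up to factors that depend only on $R$. When $N$ and $V$ are at most polynomial in $K$, this bias is $\exp(-\Theta(K^{1/3}\log^{4/3}K))$. An explicit *sparse jackknife* attains it with at most $K$ subsets and variance arbitrarily close, to first order, to that of the uncorrected estimate. Exponentially small bias requires exponentially many subsets or exponentially large variance. Finally, we show that fractional reweighting escapes this barrier, but only with exponentially large coefficients.

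## 1 Introduction

*Latent variable models*, such as variational autoencoders, are trained and compared through their *evidence* $\log p(x)$, where $p(x)=\int p(x|z)p(z)\,\mathrm dz$. To estimate it we draw $z_1,\dots,z_K$ independently from a proposal $q(z|x)$ and form the weights

$$w_i=\frac{p(x|z_i)\,p(z_i)}{q(z_i|x)},\qquad \mu:=\mathbb E[w_i]=p(x).$$

Each nonempty subset $S$ of $[K]:=\{1,\dots,K\}$ gives an *importance-weighted autoencoder* (IWAE) estimate (Burda et al., 2015),

$$\hat{\mathcal L}(S)=\log\Big(\frac1{|S|}\sum_{i\in S}w_i\Big),\qquad \mathcal L_n:=\mathbb E[\hat{\mathcal L}([n])].$$

For well-behaved weights, $\hat{\mathcal L}([K])$ has bias of order $1/K$ and variance asymptotic to $\mu_2/(K\mu^2)$, where $\mu_2=\mathbb V[w_i]$. Jackknife methods reduce the bias by combining estimates from several subsets.

How far can this go if we can afford only a limited number of subsets and want to keep the variance small? For weights bounded above and below, we answer the question up to constants in the exponent. The lower bound covers every choice of subsets and coefficients, deterministic or random, that does not depend on the weights. Related results are discussed in Section 6. We first recall the estimator that raises the question.

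## 2 Nowozin's Jackknife Variational Inference (JVI) Estimator

For $m<K$, the JVI estimator of order $m$ is

$$\hat{\mathcal L}^{J,m}_K=\sum_{j=0}^m c(K,m,j)\,\bar{\mathcal L}_{K-j},\qquad c(K,m,j)=(-1)^j\frac{(K-j)^m}{(m-j)!\,j!},\tag{1}$$

where $\bar{\mathcal L}_n$ averages $\hat{\mathcal L}(S)$ over all subsets of size $n$. For fixed $m$ its bias is $O(K^{-(m+1)})$, and it uses $\sum_{j\le m}\binom Kj$ subsets.

Nowozin (2018, Section 5.3) also considers an estimator $\hat{\mathcal L}^X_K$ with $m=K-1$ and a single subset of each size. He assigns it bias $O(K^{-K})$ and notes that its variance is large. He proposes looking for intermediate designs that combine high order with controlled variance. The following class contains all such designs.

**Definition 1** (Subset and resampling rules). A *subset rule* with $N$ subsets is an estimator $T=\sum_Sa_S\hat{\mathcal L}(S)$ with at most $N$ nonzero real coefficients. More generally, a *resampling rule* is a finite sum $T=\sum_va_v\log(v\cdot w)$ over probability vectors $v\in\mathbb R^K$. A rule may be drawn at random, independently of the weights. Its *coefficient norm* $A=\mathbb E\sum|a|$ is assumed finite.

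Resampling rules include Monte Carlo bias corrections by the iterated and the Bayesian bootstrap.

Fix $R>1$ and let $\mathcal P$ be the set of distributions on $[1,R]$. The worst-case bias and variance are

$$\varepsilon(T)=\sup_{P\in\mathcal P}|\mathbb E[T]-\log\mu|,\qquad V(T)=\sup_{P\in\mathcal P}\mathbb V[T].$$

Lower bounds for $\mathcal P$ hold for every larger class. Our subset rules have coefficients summing to one, so their guarantees also hold for weights in $[b,Rb]$ with $b>0$ unknown.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they and the meaning of "large $K$" depend only on $R$.

## 3 Analysis of Subset Rules

Let $\varepsilon^*(K,N,V)$ be the infimum of $\varepsilon(T)$ over subset rules with $N$ subsets and $V(T)\le V$. For $2\le N\le2^K$ put

$$t=\lceil\log_2N\rceil,\qquad H(N)=t\log\frac{eK}{t}.$$

**Theorem 1** (Optimal bias). *Let $K$ be large, $K\le N\le2^K$ and $V\ge R/K$. With $\Lambda=\min\{K,\ H(N)+\log(1+V)\}$,*

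$$\exp\big(-CK^{1/3}\Lambda^{2/3}\big)\le\varepsilon^*(K,N,V)\le\exp\big(-cK^{1/3}\Lambda^{2/3}\big).$$

*The upper bound is attained by deterministic rules. The lower bound holds for all $2\le N\le 2^K$ and $V\ge0$.*

*Proof.* See Section 5.1. □

**Corollary 1** (Polynomial and exponential budgets). *Fix $d\ge1$. If $K\le N\le K^d$ and $R/K\le V\le K^d$, then*

$$\varepsilon^*(K,N,V)=\exp\big(-\Theta(K^{1/3}\log^{4/3}K)\big),$$

*with constants depending on $R$ and $d$. Moreover, subset rules with $\varepsilon(T)=e^{-\Omega(K)}$ have $\max\{N,V(T)\}=e^{\Omega(K)}$.*

*Proof.* In the first case $\Lambda=\Theta(\log^2K)$. In the second, $\Lambda=\Omega(K)$, and $H(N)/K\to0$ whenever $t/K\to0$. □

The lower bound has two ingredients. The first says that small bias needs large coefficients. It holds for all resampling rules.

**Proposition 1** (Bias and coefficient norm). *Every resampling rule satisfies*

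$$\varepsilon(T)\ge\exp\big(-CK^{1/3}\min\{K,\log(e+A)\}^{2/3}\big).$$

*Proof.* See Appendix A. □

In particular $\varepsilon(T)\ge e^{-CK}$, so the rate $O(K^{-K})$ cannot hold uniformly over $\mathcal P$. This special case follows from a classical polynomial approximation argument. The new content is the dependence on $A$.

Large coefficients need not cause large variance. For fixed $m$, the coefficients in (1) have order $K^m$, yet the fluctuations of the terms almost cancel. The second ingredient limits the cancellation that $N$ subsets can produce.

**Proposition 2** (Variance and coefficient norm). *Every subset rule with $N$ subsets, $2\le N\le2^K$, satisfies*

$$V(T)\ge A^2e^{-CH(N)}.$$

*Proof.* See Appendix A. □

Next we construct rules that match both propositions at once.

## 4 A Brief Review of Extrapolation

The generalized jackknife (Schucany et al., 1971) is polynomial extrapolation in $1/n$. Given a finite set $\mathcal N$ of sample sizes, the Lagrange coefficients

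$$c_n=\prod_{n'\in\mathcal N\setminus\{n\}}\frac n{n-n'}\qquad\text{satisfy}\qquad\sum_{n\in\mathcal N}c_n\,\pi(1/n)=\pi(0)\tag{2}$$

for every polynomial $\pi$ of degree less than $|\mathcal N|$. The sizes $K-m,\dots,K$ give (1). Rounded Chebyshev-type nodes give much smaller coefficients, as Low et al. (2019) showed in Hamiltonian simulation.

We combine both kinds of spacing. For positive integers $\omega,h$ let

$$B=4\omega,\quad K'=Bh,\quad\gamma=e^{-15},\quad Q=\gamma K'\omega^2,\quad M=\lfloor Q^{1/3}\rfloor.$$

The set $\mathcal N$ consists of

- the *large sizes* $kh$, for $2\omega<k\le B$;
- the *small sizes* $n_j=\lfloor Q/j^2\rfloor$, for $\omega<j\le M$.

**Lemma 1** (Extrapolation coefficients). *There is $h_0=h_0(R)\ge4R^2$ such that for $h\ge h_0$ these sizes are distinct positive integers, and*

$$\sum_{n\text{ large}}|c_n|\le e^{10\omega},\qquad|c_n|\le8Me^{-10\omega}(n/K')^\omega\quad\text{for small }n,\tag{3}$$

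$$\sup_{P\in\mathcal P}\Big|\sum_nc_n\mathcal L_n-\log\mu\Big|\le\exp\big(-cK'^{1/3}\omega^{2/3}\big).\tag{4}$$

*Proof.* See Appendix B. □

When $\omega\gg\log K$, the small sizes have negligible coefficients. The noise must therefore be cancelled only among the large sizes, where equal spacing allows us to use finite differences.

## 5 The Sparse Jackknife

Suppose $K'\le K$ and split the first $K'$ weights into $B$ blocks of size $h$. For $U\subseteq[B]$ write $\hat{\mathcal L}\langle U\rangle$ for the IWAE estimate on the union of the blocks in $U$. Fix an integer $s$ with $1\le s<\omega$. For $0\le r<i\le B$ define the *cube*

$$D_{r,i}=\sum_{U\subseteq[r]}(-1)^{|U|}(i-|U|)^s\,\hat{\mathcal L}\langle[i]\setminus U\rangle.$$

It uses $2^r$ subsets. Its mean is the backward difference $\nabla^rF(i)$ of the sequence $F(k)=k^s\mathcal L_{kh}$. For $r=s+1$, the first $s$ Taylor terms of the logarithm cancel in the cube for every realization of the weights.

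**Definition 2** (Sparse jackknife). For real $x>0$ let

$$I(x)=x^{-s}\sum_{r=0}^s(-1)^r\binom{B-x}{r}D_{r,B}.$$

For $n\in\mathcal N$ let

$$E_n=\begin{cases}\displaystyle(-1)^{s+1}k^{-s}\sum_{i=k+s+1}^B\binom{i-k-1}{s}D_{s+1,i},&n=kh\text{ large},\\[3mm]\hat{\mathcal L}([n])-I(n/h),&n\text{ small}.\end{cases}$$

Let $T_0$ be the average of $D_{s,B}/s!$ over the $B$ cyclic relabelings of the blocks. The *sparse jackknife* is

$$\hat{\mathcal L}^S=T_0+\sum_{n\in\mathcal N}c_nE_n.$$

Here $T_0$ is a block jackknife of the low order $s$. With the parameters chosen below, the remaining terms raise the order to at least $M$ and add almost no variance.

### 5.1 Analysis of $\hat{\mathcal L}^S$

**Proposition 3** (Bias and variance of $\hat{\mathcal L}^S$). *For every $\eta>0$ there are $c,K_0>0$, depending on $R$ and $\eta$, with the following property. For $K\ge K_0$ and $K\le N\le2^K$, the parameters $\omega,h,s$ can be chosen so that $\hat{\mathcal L}^S$ uses at most $N$ subsets and*

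$$\varepsilon(\hat{\mathcal L}^S)\le\exp\big(-cK^{1/3}H(N)^{2/3}\big),\qquad\sup_{P\in\mathcal P}\Big|K\,\mathbb V[\hat{\mathcal L}^S]-\frac{\mu_2}{\mu^2}\Big|\le\eta.$$

*Proof.* See Appendix B. □

*Proof of Theorem 1.* Proposition 2 gives $\log(e+A)\le C(H(N)+\log(1+V))$. Proposition 1 then gives the lower bound.

For the upper bound, first suppose $\log(1+V)\le H(N)$. Since $\mu_2/\mu^2\le R-1$, Proposition 3 with $\eta=1$ gives the result.

Otherwise $\log(1+V)>H(N)\ge c\log^2K$. For a small constant $\kappa\le1/40$ set

$$\omega_*=\kappa\min\{K,\log(1+V)\},\qquad h=\lceil K/(4\omega_*)\rceil,\qquad\omega=\lfloor K/(4h)\rfloor.$$

Then $h\ge h_0$, $\omega_*/3\le\omega\le\omega_*$ and $K/2\le K'\le K$. The rule $\sum_nc_n\hat{\mathcal L}([n])$ uses at most $K$ subsets. By (3), its variance is at most $(e^{10\omega}+8K^2)^2\log^2R$, which is at most $V$ for large $K$. Since $\omega\ge c\Lambda$, (4) gives the required bias. □

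### 5.2 Computing JVI from Fewer Subsets

We can also ask how many subsets are needed if the coefficients (1) are kept. Call a subset rule an *incomplete JVI rule of order $m$* if it uses only the sizes $K-j$ for $0\le j\le m$, and its coefficients at size $K-j$ sum to $c(K,m,j)$.

**Proposition 4** (Incomplete JVI). *Let $1\le m<K$.*

1. *Every incomplete JVI rule of order $m$ with $N\le 2^K$ subsets has $V(T)\ge\frac14(2K/m)^{2m}e^{-CH(N)}$. In particular, $V(T)\le1$ requires $N\ge2^{cm}$, and $V(\hat{\mathcal L}^X_K)\ge e^{cK}$ for large $K$.*
2. *For $0<\eta\le1$ there is a random incomplete JVI rule of order $m$ with at most $C^m/\eta$ subsets such that, for all $w\in[1,R]^K$, we have $\mathbb E[T|w]=\hat{\mathcal L}^{J,m}_K$ and $\mathbb V[T|w]\le\eta$.*

*Proof.* See Appendix C. □

For bounded weights, the factor $K^m$ in the cost of JVI can thus be removed, while an exponential dependence on $m$ must remain.

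### 5.3 Variations with Fractional Weights

Nowozin (2018) also asks whether other resampling methods could improve on the jackknife. In the following sense they can.

**Proposition 5** (Fractional reweighting). *For large $K$ there is a random resampling rule with at most $K^2$ terms, $V(T)\le C$ and $\varepsilon(T)\le e^{-cK}$.*

*Proof.* See Appendix C. □

By Corollary 1, no subset rule does this. The gain has a numerical price. By Proposition 1, every resampling rule with exponentially small bias has $A=e^{\Omega(K)}$, and errors in the individual logarithms can be amplified by this factor.

## 6 Related Work

Jiao & Han (2020) analyze jackknife corrections of fixed order in the binomial model through approximation theory, and stress the role of bounded coefficients. Koltchinskii (2025) uses linear combinations of plug-in estimates for covariance functionals. Hahn et al. (2024) compare the higher-order variances of split-sample and leave-one-out corrections. Burroni et al. (2023) use incomplete U-statistics for IWAE and test them on the first-order jackknife. We know of no earlier bound relating bias, variance and the number of subsets when the order may grow.

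The closest extrapolation result is that of Low et al. (2019). For expansions in $n^{-2}$ they use $m$ integer nodes of size $O(m^2)$, with coefficient norm $O(\log m)$. Squaring their nodes gives order $\Theta(K^{1/4})$ in our setting. Our small sizes and their rounding analysis follow their approach.

Estimators that use derivatives are not subset rules. Examples are Taylor corrections around a pilot estimate (Zhou et al., 2021; Chang & Kuchibhotla, 2026). Proposition 5 turns this known device into a resampling rule, using the inclusion–exclusion identity of Ryser (1963). Exactly unbiased estimators with a random, unbounded sample size (Luo et al., 2020) also lie outside our setting.

The complex-analytic step in Proposition 1 is in the spirit of Borwein & Erdélyi (1997), whose bounds lead to cube-root exponents in other problems. Proposition 2 rests on the principle that a sparse signed family of sets must be visible in a low-order marginal. This appears for null designs in Frankl & Pach (1983), and quantitatively in population recovery (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015). We prove the version we need by the Sauer–Shelah recursion.

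## 7 Conclusion

For i.i.d. weights in a fixed positive interval, we determined the best worst-case bias of subset rules, up to constants in the exponent. Among polynomial budgets, $K$ subsets already give the optimal rate, at essentially the variance of IWAE.

The results count evaluations rather than running time, and the distributions that witness the lower bounds may depend on $K$. Our constants are far from practical, and we report no experiments. As with JVI, our estimators are not guaranteed to be lower bounds on the evidence. Sharp rates for $N\ll K$ and for unbounded weights remain open.

## Appendix A: Proofs for the Analysis of Subset Rules

In the appendices, $\delta=(R-1)/(R+1)$ and $e_r$ is the $r$th elementary symmetric polynomial.

**Lemma 2** (Propagation of smallness). *There is $\theta=\theta(R)\in(0,1)$ with the following property. Let $g(z)=\sum_rg_rz^r$ be analytic in the unit disc, with values in a Banach space. If $\|g\|\le a$ on the disc and $\|g\|\le b$ on $[0,\delta]$, then $\|g_r\|\le2^rb^\theta a^{1-\theta}$.*

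*Proof.* By the Hahn–Banach theorem we may assume that $g$ is scalar. We may also assume $b\le a$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|g(z)|\le b^{u(z)}a^{1-u(z)}$, where $u$ is the harmonic measure of $[0,\delta]$ in the slit disc. Extended by $1$ on the slit, $u$ is continuous and positive. Hence $u\ge\theta>0$ on $|z|=1/2$, and Cauchy's estimate finishes the proof. □

### Bias and Coefficient Norm

*Proof.* (Of Proposition 1) Write $\varepsilon=\varepsilon(T)$ and $\ell=\log(e+A)$.

**The exponential floor.** Let each weight equal $R$ with probability $p$ and $1$ otherwise. Then $\mathbb E[T]$ is a polynomial in $p$ of degree at most $K$. Its $(K+1)$th difference with step $1/(K+1)$ vanishes. The same difference of $\log(1+(R-1)p)$ is bounded below by the mean value theorem, which gives

$$2^{K+1}\varepsilon\ge K!\,\Big(\frac{R-1}{R(K+1)}\Big)^{K+1}.$$

Thus $\varepsilon\ge e^{-CK}$, and we may assume $\ell\le K/8$. Put $\lambda=\theta\log(1/\varepsilon)$. We may also assume $\lambda\ge20\ell$, since $\ell\le K^{1/3}\ell^{2/3}$.

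**From bias to moments.** Let $b_1,\dots,b_K$ be independent Bernoulli($p$) variables, and set

$$g(z)=\mathbb E\sum_va_v\log\Big(1+\frac z2\,v\cdot b\Big)-\log\Big(1+\frac{zp}2\Big).$$

We have $|g|\le A+1$ on the unit disc. For $z\in[0,\delta]$, $g(z)$ is the bias under the weights $1+zb_i/2$, so $|g(z)|\le\varepsilon$. Lemma 2 gives, for $r\ge1$ and all $p\in[0,1]$,

$$\Big|\mathbb E\sum_va_v(v\cdot b)^r-p^r\Big|\le r4^re^{\ell-\lambda}\le8^re^{\ell-\lambda}.$$

The expression on the left is a polynomial in $p$ of degree at most $r$. Its coefficient of $p^r$ is

$$\alpha_r=\mathbb E\sum_va_v\,r!\,e_r(v)-1.$$

By Chebyshev's extremal theorem, this coefficient is at most $2^{2r-1}$ times the supremum norm on $[0,1]$. So $|\alpha_r|\le32^re^{\ell-\lambda}$ for $r\ge1$. Also $\alpha_0=\alpha_1$, because $e_0(v)=e_1(v)=1$.

**An entire function.** Define

$$G(z)=e^{-z}\sum_{r\ge0}\frac{\alpha_rz^r}{r!}=\mathbb E\sum_va_v\prod_{i=1}^K(1+zv_i)e^{-zv_i}-1.$$

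It has three properties.

(i) We have $|G(z)|\le32e^{\ell-\lambda+33|z|}$. Since $\lambda\ge20\ell$, it follows that $|G(z)|\le e^{-\lambda/2}$ for $|z|\le\rho:=\lambda/132$.

(ii) If $\zeta=x+\mathrm iy$ with $|y|\le x$, then $|1+\zeta|^2\le1+2x+2x^2\le e^{2x}$. Hence $|G|\le A+1$ on the sector $|\arg z|\le\pi/4$.

(iii) For $0\le x\le K$, the inequality of arithmetic and geometric means gives

$$\prod_i(1+xv_i)e^{-xv_i}\le(1+x/K)^Ke^{-x}\le e^{-x^2/(4K)}.$$

At $x_0=\sqrt{8K\ell}\le K$ we obtain $|G(x_0)|\ge1-Ae^{-2\ell}\ge1/2$. By (i), $x_0>\rho$.

Now consider $G(\rho\zeta^{-1/2})e^{\lambda\zeta/2}$ on the half-disc $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. It is analytic, and it is bounded by (ii). Its modulus is at most $1$ on the arc by (i), and at most $A+1$ on the diameter away from $0$ by (ii). The maximum principle for bounded functions allows one exceptional boundary point. At $\zeta=\rho^2/x_0^2$ it gives

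$$\exp\Big(\frac{\lambda\rho^2}{2x_0^2}\Big)\le2(A+1)\le e^{2\ell}.$$

Therefore $\lambda^3\le CK\ell^2$, as claimed. □

### Variance and Coefficient Norm

A *condition* on a set $S$ is a statement of the form $i\in S$ or $i\notin S$.

**Lemma 3** (Isolation). *Let $\mathcal F$ be a family of at most $2^t$ sets with real labels $b_S$. Suppose that, for every list of at most $t$ conditions, the labels of the sets satisfying the list have sum at most $\beta$ in absolute value. Then for every list of $k$ conditions the corresponding sum is at most $\beta\,\Phi(t,k)$ in absolute value, where $\Phi(t,k)=\sum_{j\le t}\binom kj$.*

*Proof.* We use induction on $k$, for all $t$ simultaneously. The case $k=0$ is the hypothesis for the empty list. The case $t=0$ follows from the same hypothesis, because then $|\mathcal F|\le1$.

Otherwise, split $\mathcal F$ into the sets $\mathcal F_1$ that satisfy the first condition and the remaining sets $\mathcal F_0$. One of these families has at most $2^{t-1}$ members, and it satisfies the hypothesis with $t-1$.

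If this family is $\mathcal F_1$, the sum is bounded by $\beta\Phi(t-1,k-1)$. If it is $\mathcal F_0$, drop the first condition and write the sum as a sum over $\mathcal F$ minus a sum over $\mathcal F_0$. This gives the bound $\beta\Phi(t,k-1)+\beta\Phi(t-1,k-1)=\beta\Phi(t,k)$. □

*Proof.* (Of Proposition 2) Write $H=H(N)\ge t$ and $V=V(T)$. For $y\in\mathbb R^K$ let $\bar y_S$ be the average of $y$ over $S$. Define

$$\mathcal Y=\{y\in\mathbb Z^K:0<\|y\|_1\le3t\},\qquad W_y=\sum_Sa_S\Big(\frac{\bar y_S}{\|y\|_\infty}\Big)^{2t}.$$

**Recovering the coefficients.** We first show that every realization of the rule satisfies

$$\sum_S|a_S|\le e^{6H}\max_{y\in\mathcal Y}|W_y|.\tag{5}$$

Fix $S_0$ with $a_{S_0}\ne0$ and let $n=|S_0|$. Choose $j_1,\dots,j_t\in S_0$, using each element at most $\lceil t/n\rceil$ times. Let $\mathcal F$ consist of the sets with $a_S\neq0$ that contain every $j_l$. Give them the labels $b_S=a_S|S|^{-2t}$.

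Take a list of at most $t$ conditions. We may assume that they concern distinct indices, since repetitions can be removed and a contradictory list has sum zero. Let $\mathbf 1_i$ be the $i$th unit vector. For $l\le t$ set $y^{(l)}=\mathbf 1_{j_l}$ and

$$y^{(t+l)}=\begin{cases}\mathbf 1_i&\text{if condition $l$ is }i\in S,\\\mathbf 1_{j_l}-\mathbf 1_i&\text{if condition $l$ is }i\notin S,\\\mathbf 1_{j_l}&\text{if there is no condition }l.\end{cases}$$

The sum of the labels of the sets in $\mathcal F$ that satisfy the list is exactly $\sum_Sa_S\prod_{l=1}^{2t}\bar y^{(l)}_S$.

Apply the polarization identity, with independent uniform signs $\sigma_l$:

$$\prod_{l=1}^{2t}x_l=\frac1{(2t)!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_{2t}\Big(\sum_l\sigma_lx_l\Big)^{2t}\Big].$$

Each vector $y=\sum_l\sigma_ly^{(l)}$ is zero or belongs to $\mathcal Y$, and $\|y\|_\infty\le2\lceil t/n\rceil+1\le6K/n$. So Lemma 3 applies with

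$$\beta=\frac{(6K/n)^{2t}}{(2t)!}\max_y|W_y|.$$

A list of $K$ conditions singles out $S_0$, and $\Phi(t,K)\le(eK/t)^t=e^H$. Using $(2t)!\ge(2t/e)^{2t}$, we get $|a_{S_0}|\le9^te^{3H}\max_y|W_y|$. Summing over at most $2^t$ sets proves (5), since $18^t\le e^{3H}$.

**Bounding $W_y$ by the variance.** Put $p=t/(2K)\le1/2$. Then

$$\sum_{y\in\mathbb Z^K}p^{\|y\|_1}=\Big(\frac{1+p}{1-p}\Big)^K\le e^{2t},\qquad p^{3t}\ge e^{-3H}.\tag{6}$$

In particular $|\mathcal Y|\le e^{5H}$.

Fix $y\in\mathcal Y$ and $0<x\le\delta$. For integers $|k|\le\|y\|_\infty$, let $P$ give mass proportional to $p^{|k|}$ to the point

$$\frac{R+1}2\Big(1+\frac{xk}{2\|y\|_\infty}\Big)\in[1,R].$$

Consider the two weight vectors whose indices $k$ are given by $y$ and by $0$. By (6), each has probability at least $e^{-5H}$ under $P^{\otimes K}$. The values of $T$ at these vectors differ by $g(x)$, where

$$g(z)=\sum_Sa_S\log\Big(1+\frac{z\,\bar y_S}{2\|y\|_\infty}\Big).$$

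A variable with values $f_i$ and probabilities $p_i$ has variance $\sum_{i<j}p_ip_j(f_i-f_j)^2$. Conditioning on the rule therefore gives $V\ge e^{-10H}\,\mathbb E[g(x)^2]$.

Regard $g$ as a function with values in $L^1$ of the randomness of the rule. Its norm is at most $A$ on the unit disc and at most $e^{5H}\sqrt V$ on $[0,\delta]$. Its coefficient of $z^{2t}$ is $-W_y/(2t\,4^t)$. By Lemma 2,

$$\mathbb E|W_y|\le2t\,16^t\,(e^{5H}\sqrt V)^\theta A^{1-\theta}.$$

In (5), bound the maximum by the sum over $\mathcal Y$ and take expectations. This yields $A\le e^{CH}V^{\theta/2}A^{1-\theta}$, which rearranges to the claim. □

## Appendix B: Analysis of the Sparse Jackknife

We use two standard facts. Let $q_s(x)=\sum_{r=1}^s(-1)^{r-1}x^r/r$. The integral form of the remainder gives

$$|\log(1+x)-q_s(x)|\le R|x|^{s+1}\qquad\text{for }1+x\ge1/R.\tag{7}$$

By Hoeffding's inequality, an average $\xi$ of $n$ independent centered variables bounded by $R$ satisfies

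$$\|\xi\|_{L^p}\le C\sqrt{p/n}\qquad\text{for }p\ge1.\tag{8}$$

### Extrapolation Coefficients

*Proof.* (Of Lemma 1) We have $M=\lfloor\omega(4\gamma h)^{1/3}\rfloor$, so $M/\omega$ is as large as we wish once $h_0$ is large. Put $\nu_j=Q/j^2$. For $2\le j\le M$ we have $\nu_j\ge1$ and $\nu_{j-1}-\nu_j\ge2Q/j^3\ge2$. For $j>\omega$ we have $n_j/K'\le\gamma\omega^2/j^2\le\gamma$. Hence all sizes are positive and distinct.

**Large sizes.** Let $n=kh$. The other large sizes contribute to $|c_n|$ the factor

$$\frac{k^{2\omega-1}}{(k-2\omega-1)!\,(4\omega-k)!}\le\frac{(8\omega)^{2\omega-1}}{(2\omega-1)!}\le e^{8\omega}.$$

The small sizes contribute

$$\prod_j(1-n_j/n)^{-1}\le\exp\Big(4\gamma\omega^2\sum_{j>\omega}j^{-2}\Big)\le e^\omega.$$

There are $2\omega\le e^\omega$ large sizes, which proves the first part of (3).

**Small sizes.** Let $n=n_j$. The large sizes contribute at most $(4n_j/K')^{2\omega}$. For another small size,

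$$|n_i-n_j|\ge|\nu_i-\nu_j|\Big(1-\frac1{2|i-j|}\Big).$$

Since $\prod_{k\le M}(1-\frac1{2k})\ge1/(2\sqrt M)$, the other small sizes contribute at most

$$4M\prod_{\substack{\omega<i\le M\\i\ne j}}\frac{i^2}{|i^2-j^2|}=4M\cdot\frac{2(M!)^2}{(M-j)!\,(M+j)!}\prod_{i\le\omega}\frac{j^2-i^2}{i^2}\le8M\Big(\frac{ej}\omega\Big)^{2\omega}.$$

Multiplying the two contributions and using $n_j/K'\le\gamma\omega^2/j^2$ gives $|c_n|\le8M(16e^2\gamma)^\omega(n/K')^\omega$. As $16e^2\gamma\le e^{-10}$, this proves (3).

**Bias.** Let $f$ be the Taylor polynomial of the logarithm of degree $M$ at $(R+1)/2$. Its error on $[1,R]$ is at most $C\delta^M$. Let $Y_n$ be the mean of $n$ weights.

Expand $\mathbb E[Y_n^r]$ according to which indices coincide. This shows that $\mathbb E[f(Y_n)]$ is, for all $n\ge1$, a polynomial in $1/n$ of degree less than $M$ with constant term $f(\mu)$. Since $|\mathcal N|=M+\omega$, (2) gives $\sum_nc_n\mathbb E[f(Y_n)]=f(\mu)$.

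The left side of (4) is therefore at most $C\delta^M(1+e^{10\omega}+8M^2)$. For large $h_0$ this is at most $e^{-cM}$. Finally, $M\ge cK'^{1/3}\omega^{2/3}$. □

### Bias and Variance of $\hat{\mathcal L}^S$

*Proof.* (Of Proposition 3) Assume $h\ge h_0$ and $1\le s<\omega$. We choose the parameters at the end.

**The mean.** Newton's backward formula with remainder states that

$$F(k)=\sum_{r=0}^s(-1)^r\binom{B-k}r\nabla^rF(B)+(-1)^{s+1}\sum_{i=k+s+1}^B\binom{i-k-1}s\nabla^{s+1}F(i).$$

It follows by induction on $s$, substituting $\nabla^{s}F(i)=\nabla^{s}F(B)-\sum_{j=i+1}^B\nabla^{s+1}F(j)$. Hence $\mathbb E[E_n]=\mathcal L_n-\mathbb E[I(n/h)]$ for large $n$. For small $n$ this holds by definition.

The function $I(x)$ is a polynomial in $1/x$ of degree at most $s$, with constant term $D_{s,B}/s!$. By (2), $\sum_nc_n\mathbb E[I(n/h)]=\mathbb E[T_0]$. Thus

$$\mathbb E[\hat{\mathcal L}^S]=\sum_nc_n\mathcal L_n.\tag{9}$$

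This calculation is an identity in the symbols $\mathcal L_n$. Setting them all to $1$ shows that the coefficients of $\hat{\mathcal L}^S$ sum to one. To study the variance we may therefore rescale so that $\mu=1$ and $w_i\in[1/R,R]$.

**Cancellation in the cubes.** Let $\xi_i$ be the mean of block $i$ minus one, and let $\xi_U$ be the average of the $\xi_i$ over $U$. Every set in $T_0$, and in $E_n$ for large $n$, contains more than $K'/2$ weights. For these sets, (7) and (8) give

$$\|\hat{\mathcal L}\langle U\rangle-q_s(\xi_U)\|_{L^2}\le\tau:=(Cs/K')^{(s+1)/2}.$$

Moreover,

$$|U|^sq_s(\xi_U)=\sum_{r=1}^s\frac{(-1)^{r-1}}r|U|^{s-r}\Big(\sum_{i\in U}\xi_i\Big)^r\tag{10}$$

is a polynomial of degree at most $s$ in the membership indicators of $U$. The cube $D_{s+1,i}$ takes a mixed difference in $s+1$ indicators, so it annihilates (10). For large $n=kh$ we obtain

$$\|E_n\|_{L^2}\le k^{-s}\binom{B-k}{s+1}2^{s+1}B^s\tau\le2^{4\omega}\tau.\tag{11}$$

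The cube $D_{s,B}$ extracts from (10) the coefficient of the product of the first $s$ indicators. Hence

$$\frac{D_{s,B}}{s!}=\sum_{r=1}^s\frac{(-1)^{r-1}e_r(\xi_1,\dots,\xi_s)}{r\binom sr}+\text{remainder},$$

where the remainder has $L^2$ norm at most $(2B)^s\tau/s!\le e^{8\omega}\tau$.

Cyclic averaging turns the term $r=1$ into $\xi_{[B]}$. The monomials of $e_r$ are orthogonal, $\mathbb V[\xi_i]\le R^2/h$, and $r\binom sr\ge s$. So the term of degree $r$ has norm at most $(R/\sqrt h)^r/\sqrt s$. Since $h\ge4R^2$,

$$\|T_0-\xi_{[B]}\|_{L^2}\le\frac{2R^2}{h\sqrt s}+e^{8\omega}\tau.\tag{12}$$

**Small sizes.** We have $|D_{r,B}|\le2^rB^s\log R$ and $\big|\binom{B-n/h}r\big|\le B^r/r!$. Thus $|E_n|\le2(K'/n)^se^{8\omega}\log R$ for small $n$. Combining this with (3), (11) and (12) gives

$$\|\hat{\mathcal L}^S-\xi_{[B]}\|_{L^2}\le\frac{2R^2}{h\sqrt s}+2e^{14\omega}\tau+16M^2e^{-2\omega}\log R.\tag{13}$$

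**Parameters.** For a small constant $\kappa=\kappa(R,\eta)$ set

$$s=\lfloor\kappa\log_2N\rfloor,\qquad\omega_*=\frac s{64}\log\frac Ks,\qquad h=\Big\lceil\frac K{4\omega_*}\Big\rceil,\qquad\omega=\Big\lfloor\frac K{4h}\Big\rfloor.$$

Since $K/s\ge1/\kappa$, for small $\kappa$ and large $K$ we have

$$h\ge h_0,\qquad 1\le s<\omega_*/3\le\omega\le\omega_*,\qquad\omega_*\ge\kappa H(N)/128\ge c\log^2K.$$

Also $0\le K-K'<4h=K'/\omega$, so $K'/K\to1$. The bias bound now follows from (4) and (9).

For small $\kappa$ we have $\tau\le(s/K)^{s/4}=e^{-16\omega_*}$. Since $M\le K/2$, the last two terms of (13) are $o(K^{-1/2})$. The first term is at most

$$\frac{R^2}{8\sqrt K}\sqrt{\frac sK}\,\log\frac Ks,$$

which is an arbitrarily small multiple of $K^{-1/2}$ when $\kappa$ is small. As $\mathbb V[\xi_{[B]}]=\mu_2/(K'\mu^2)$ and $\mu_2/\mu^2\le R-1$, the variance claim follows uniformly over $\mathcal P$.

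Finally, the rule uses at most $3B2^s+M$ subsets. Here $B\le\log^2N$, $2^s\le\sqrt N$ and $M\le N/2$. The total is at most $N$ for large $K$. □

## Appendix C: More Details on the Variations

### Incomplete JVI

*Proof.* (Of Proposition 4) For part 1, the full sample has coefficient $K^m/m!\ge\frac12(2K/m)^m$. Proposition 2 gives the variance bound. Taking $m=K-1$ and $N=K$ gives the claim about $\hat{\mathcal L}^X_K$.

If $V(T)\le1$, the variance bound implies $H(N)\ge c\,m\log(eK/m)$. When $x=t/m\le1$ we have $H(N)\le x\log(e/x)\cdot m\log(eK/m)$. Hence $t\ge cm$, and $t\le2\log_2N$ completes part 1.

For part 2, consider the single cube

$$Z=\frac1{m!}\sum_{U\subseteq[m]}(-1)^{|U|}(K-|U|)^m\hat{\mathcal L}([K]\setminus U).$$

It is an incomplete JVI rule, and its average over all permutations of the weights is $\hat{\mathcal L}^{J,m}_K$. For $x\in[0,1]^m$ put

$$a=K-m+\sum_{j\le m}x_j,\qquad y=\frac1a\Big(\sum_{i>m}w_i+\sum_{j\le m}x_jw_j\Big)\in[1,R].$$

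Then $Z$ is the integral of $\partial_1\cdots\partial_m(a^m\log y)/m!$ over $[0,1]^m$.

Let $z_j=w_j/y-1$. An increment $d$ of $x$ multiplies $y$ by $1+\sum_jd_jz_j/(a+\sum_jd_j)$. Expanding the logarithm and extracting the coefficient of $d_1\cdots d_m$ shows that the integrand equals

$$\log y+\sum_{r=1}^m\frac{(-1)^{r-1}e_r(z_1,\dots,z_m)}{r\binom mr}.$$

Since $|z_j|\le R-1$, we get $Z^2\le C^m$. Averaging $Z$ over $\lceil C^m/\eta\rceil$ independent uniform permutations gives the required rule, with $2^m$ subsets per permutation. □

### Fractional Reweighting

*Proof.* (Of Proposition 5) Let $h$ be a large constant and $m=\lfloor K/(2h)\rfloor$. Take disjoint blocks, one of size $\lfloor K/2\rfloor$ with mean $X_0$, and $m$ of size $h$ with means $X_1,\dots,X_m$. Let $b_1,\dots,b_m$ be independent fair bits. Put $z_j=X_j/X_0-1$ and $Z_r=\sum_{j\le r}b_jz_j$, and define

$$T'=\log X_0+\sum_{r=1}^m\frac{(-1)^{r-1}}r\cdot\frac{2^r}{r!}(-1)^{r-b_1-\dots-b_r}Z_r^r.$$

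By inclusion–exclusion, averaging the $r$th summand over the bits gives $(-1)^{r-1}z_1\cdots z_r/r$. Therefore

$$\mathbb E[T'|X_0]=\log X_0+q_m(\mu/X_0-1).$$

By (7) and (8), the bias of $T'$ is at most $R(Cm/K)^{(m+1)/2}$. This is at most $e^{-m}$ for large $h$.

Since $X_0\ge1$, we have $|Z_r|\le|\sum_{j\le r}b_j(X_j-\mu)|+r|X_0-\mu|$. Applying (8) conditionally on the bits gives $\|Z_r\|_{L^{2r}}\le Cr/\sqrt h$. The $r$th summand of $T'$ thus has $L^2$ norm at most $(2eC/\sqrt h)^r$. For large $h$ this shows $V(T')\le C$.

It remains to approximate $T'$ by a resampling rule. For $0\le x\le1/m$,

$$\log X_0+\log(1+xZ_r)=\log\Big(\Big(1-x\sum_{j\le r}b_j\Big)X_0+x\sum_{j\le r}b_jX_j\Big).$$

This has the form $\log(v\cdot w)$, with a probability vector $v$ that does not depend on $w$. As $u\downarrow0$, its $r$th forward difference at $x=0$ with step $u$, divided by $u^r$, converges to $(-1)^{r-1}(r-1)!\,Z_r^r$. The convergence is uniform in the bits and in $w\in[1,R]^K$.

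Replace each $Z_r^r$ in $T'$ by the corresponding multiple of this difference quotient. For small enough $u$, the result is a resampling rule that is uniformly within $e^{-m}$ of $T'$ and has at most $1+m(m+1)/2\le K^2$ terms. □
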